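\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Em}{\mathcal{E}_{\mathsf{mmse}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The 3 dB Law of Posterior Sampling Holds Image by Image,\\ for Every Prior and Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In image recovery, the average of $P$ posterior samples has $(P+1)/P$ times the minimum mean-squared error, so a single sample loses 3 dB. This law is used to tune posterior samplers. But it concerns an expectation over the true image, and a dataset holds only one true image per measurement. We prove that the law holds for that one image. With $M$ measurements in Gaussian noise of variance $\sigma^2$, and any prior, the squared error in the measurement domain is within $O(\sigma^2M^{3/4})$ of its predicted value in root mean square. We determine the worst-case constant as $M\to\infty$. In the language of statistical physics, Bayes-optimal inference is replica symmetric even at a phase transition, without the perturbation or parameter averaging that earlier general results require. We also prove that $o(\sqrt M)$ nats of arbitrary side information cannot improve the per-coordinate error, and that the best of $e^{o(\sqrt M)}$ posterior samples still loses 3 dB. The scale $\sqrt M$ is optimal in both statements. Finally, we extend the law to Gaussian compressive sensing and to a broad class of non-Gaussian channels, within which we give a necessary and sufficient condition for replica symmetry.
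\end{abstract}

\section{Introduction}

We consider the recovery of an image $x$ from noisy or incomplete measurements $y$. Because many images can explain the same $y$, there is much interest in methods that draw samples $\hat x_1,\hat x_2,\dots$ from the posterior of $x$ given $y$. Such samples have a known cost. One sample has twice the minimum mean-squared error (MMSE) \cite{Blau}, and the average $\hat x_{(P)}$ of $P$ samples obeys
\begin{equation}\label{eq:law}
\frac{\E\{\|x-\hat x_{(1)}\|^2\mid y\}}{\E\{\|x-\hat x_{(P)}\|^2\mid y\}}=\frac{2P}{P+1}.
\end{equation}
Bendel, Ahmad and Schniter \cite[Prop.~3.3]{rcGAN} derive \eqref{eq:law} and use it to tune the diversity reward of their regularized conditional GAN (rcGAN).

The difficulty, emphasized in \cite{Adler,rcGAN}, is that each $y$ comes with a single $x$. The conditional expectations in \eqref{eq:law} are therefore unobserved, and rcGAN replaces them by averages over a validation set. A sampler that is overconfident on some measurements and underconfident on others can pass that test. We ask whether the expectations in \eqref{eq:law} can simply be removed. If they can, one image is enough to check the sampler at its own measurement.

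For a product prior and pixelwise noise, this is the law of large numbers. But image priors have long-range dependence, and the answer is negative whenever the posterior consists of two distant clusters of similar weight. The question is whether any prior can make such a posterior typical.

In statistical physics, concentration of the overlap between two posterior samples is called \emph{replica symmetry}, and it is expected in Bayes-optimal inference \cite{Nishimori}. The general theorems known to us first change the problem. They add a side channel and average over its strength \cite{Korada,Barbier1,Barbier2,BP}, or reveal a random number of coordinates \cite{Montanari,CKPZ}, or average over the number of measurements \cite{RP}. For particular models with i.i.d.\ priors, replica formulas also give results away from phase transitions \cite{LM}. None of these applies to an arbitrary prior at a prescribed noise level. Barbier \cite{Barbier2} points out that the averaging in his theorems is not a mere artifact, since the overlap can fail to concentrate at a phase transition.

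We show that, for fluctuations under the posterior, neither perturbation nor averaging is needed. Under Gaussian noise we obtain the asymptotically exact worst-case size of those fluctuations (Theorems~\ref{thm:main} and~\ref{thm:sharp}). This leads to a bound on the value of arbitrary side information and to the number of samples needed to escape the 3 dB loss (Theorems~\ref{thm:side} and~\ref{thm:best}). We then remove the dependence on the dimension (Theorem~\ref{thm:free}), and treat compressive sensing (Theorem~\ref{thm:cs}) and non-Gaussian noise (Theorem~\ref{thm:pixel}). Some hypothesis on the noise is necessary: we give an invertible noisy channel for which replica symmetry fails.

Our starting point is an idea from disordered systems. Two noise strengths that differ by a relative amount $o(M^{-1/2})$ cannot be told apart, so no transition can be sharper than that \cite{CCFS}. Our use of Gaussian integration by parts resembles the Schwartz--Soffer inequality for random-field models \cite{SS}. Lemma~\ref{lem:one} and Theorem~\ref{thm:free}(b) were suggested by sample amplification \cite{AGHSV}, and our extremal priors are random codes at capacity, as studied in \cite{PPV,IZF}.

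\section{Problem formulation and background}

Let $x\in\R^N$ have an arbitrary prior, and let $\mathcal A:\R^N\to\R^M$ be a measurable, possibly non-linear, forward operator. Until Section~\ref{sec:general}, the measurement is
\begin{equation}\label{eq:model}
y=u+\sigma w,\qquad u\triangleq\mathcal A(x),\qquad w\sim\mathcal N(0,I_M),
\end{equation}
where $\sigma>0$ and $w$ is independent of $x$. Errors are measured on $u$. In denoising, $u$ is the image itself.

Given $y$, let $u,\hat u_1,\hat u_2,\dots$ be i.i.d.\ from the posterior, and let $\hat u_{(P)}\triangleq\frac1P\sum_{i=1}^P\hat u_i$. Define
\begin{equation}\label{eq:defs}
\mu\triangleq\E\{u|y\},\qquad \Sigma\triangleq\Cov\{u|y\},\qquad \Em\triangleq\E\tr\Sigma,\qquad
Z_P\triangleq\tfrac{P}{P+1}\|u-\hat u_{(P)}\|^2 .
\end{equation}
These exist for every prior, and $\Em\le\sigma^2M$, because $u=y-\sigma w$. The law behind \eqref{eq:law} is $\E\{Z_P|y\}=\tr\Sigma$ for all $P$. Our goal is to show that $Z_P-\tr\Sigma$ is small compared with $\sigma^2M$.

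We use three known facts. Logarithms are natural. First, if $\sigma=1$ and $p$ is the density of $y$, then differentiation of Bayes' formula gives \cite{HN}
\begin{equation}\label{eq:tweedie}
\mu=y+\nabla\log p(y),\qquad \nabla\mu=\Sigma .
\end{equation}
For the other two, let $y_t=\sqrt t\,u+w$ and $m(t)=\E\tr\Cov\{u|y_t\}$. Then
\begin{equation}\label{eq:immse}
I(u;y_t)=\frac12\int_0^t m(r)\,dr,\qquad m(0)-m(t)=\int_0^t\E\|\Cov\{u|y_r\}\|_F^2\,dr .
\end{equation}
The first identity holds when $\E\|u\|^2<\infty$ \cite{GSV}. We use the second \cite{PP} only when all moments of $u$ are finite.

The second identity shows why averaging helps. Since $m(1)\le M$, its integrand is at most $M$ on average over $r\in[1,2]$. But this says nothing about a prescribed $r$, where Jensen's inequality gives only $O(M^2)$. That is the order attained by two distant clusters.

\section{Main results}

\subsection{The per-image law}

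Define
\begin{equation}\label{eq:K}
K_M\triangleq\left(\sqrt{\frac{M^{3/2}}{2\sqrt\pi}+M}+\sqrt{\frac M2}\right)^{2},\qquad
\gamma_P\triangleq\frac{P^3+1}{P(P+1)^2}\le1 .
\end{equation}
Note that $\frac32M\le K_M\le3.4\,M^{3/2}$ and that $K_M\sim M^{3/2}/(2\sqrt\pi)$ as $M\to\infty$.

\begin{theorem}\label{thm:main}
For every prior, every $\mathcal A$, every $\sigma>0$ and every $P\ge1$,
\begin{equation}\label{eq:main}
\E\|\Sigma\|_F^2\le\sigma^4K_M
\qquad\text{and}\qquad
\E(Z_P-\tr\Sigma)^2\le2(1+\gamma_P)\,\sigma^4K_M .
\end{equation}
\end{theorem}

See Appendix~\ref{app:main} for a proof. To obtain \eqref{eq:law} without expectations, fix $v>0$ and $\epsilon\in(0,1)$. By Chebyshev's inequality, outside an event of probability $28/(\epsilon^2v^2\sqrt M)$, either the posterior variance per coordinate is below $v\sigma^2$ or
\[
\frac{1-\epsilon}{1+\epsilon}\cdot\frac{2P}{P+1}\ \le\ \frac{\|u-\hat u_{(1)}\|^2}{\|u-\hat u_{(P)}\|^2}\ \le\ \frac{1+\epsilon}{1-\epsilon}\cdot\frac{2P}{P+1}.
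\]
Neither the exponent nor the leading constants in \eqref{eq:main} can be improved.

\begin{theorem}\label{thm:sharp}
For every $\sigma>0$ there are finitely supported priors on $u\in\R^M$ such that, in both inequalities of \eqref{eq:main} and for every $P$, the ratio of the two sides tends to $1$ as $M\to\infty$.
\end{theorem}

See Appendix~\ref{app:sharp} for a proof. By \eqref{eq:immse}, the two theorems also identify the steepest possible MMSE curve in dimension $M$: the supremum of $t^2|m'(t)|$ over priors is $(1+o(1))M^{3/2}/(2\sqrt\pi)$.

\paragraph{Why compare with $\tr\Sigma$ and not with $\Em$?}
The proof of Theorem~\ref{thm:main} uses the identity
\begin{equation}\label{eq:key}
\E\|\Sigma\|_F^2=\tfrac{\sigma^2}{2}\Cov\{\|u-\mu\|^2,\|w\|^2\}.
\end{equation}
For the priors of Theorem~\ref{thm:sharp}, \eqref{eq:key} and Cauchy--Schwarz show that $\|u-\mu\|^2$ has standard deviation of order $\sigma^2M$. So the error does fail to concentrate at a phase transition, as noted in \cite{Barbier2}. Theorem~\ref{thm:main} says that, to leading order, all of this variation is a function of $y$. The measurement determines which phase the posterior is in.

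\subsection{Side information and the best of $P$ samples}

A posterior with a few distant clusters can be greatly improved by a few bits that name the right cluster. The next result rules this out for far larger numbers of clusters. The side information may depend on both the image and the noise.

\begin{theorem}\label{thm:side}
For every prior, every $\sigma>0$, and every random vector $\zeta$ jointly distributed with $(u,y)$,
\begin{equation}\label{eq:side}
\Em-\E\|u-\E\{u|y,\zeta\}\|^2\ \le\ 2\sigma^2\sqrt{K_M\,I(u;\zeta\,|\,y)} .
\end{equation}
\end{theorem}

See Appendix~\ref{app:side} for a proof. The right side is $o(\sigma^2M)$ whenever $I(u;\zeta|y)=o(\sqrt M)$. The left side equals $\E\|\E\{u|y,\zeta\}-\mu\|^2$, so revealing a few finite-valued coordinates, as in \cite{Montanari,CKPZ}, barely moves the posterior mean. Likewise, if any algorithm outputs $P$ estimates and an oracle picks the closest one, the mean-squared error is at least $\Em-2\sigma^2\sqrt{K_M\log P}$. When the estimates are posterior samples, the oracle does not even recover the 3 dB.

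\begin{theorem}\label{thm:best}
For every prior, every $\sigma>0$ and every $P\ge1$,
\begin{equation}\label{eq:best}
\Big(\E\min_{i\le P}\|u-\hat u_i\|^2\Big)^{1/2}\ \ge\ \sqrt{2\Em}-4\sigma\,(K_M\log P)^{1/4}.
\end{equation}
Thus $\E\min_{i\le P}\|u-\hat u_i\|^2=2\Em-o(\sigma^2M)$ when $\log P=o(\sqrt M)$. Conversely, there are $c>0$ and priors, one for each large $M$, such that $\Em\ge c\sigma^2M$ but $\E\min_{i\le P}\|u-\hat u_i\|^2=o(\sigma^2M)$ whenever $\log P/\sqrt M\to\infty$.
\end{theorem}

See Appendix~\ref{app:best} for a proof. The converse also shows that $\sqrt M$ is the correct scale for side information.

\subsection{Bounds that do not involve the dimension}

In some problems $M$ is much larger than the amount of information in $y$. The dimension can then be replaced by the signal energy or by the mutual information.

\begin{theorem}\label{thm:free}
For every $M$ and every $\sigma>0$:
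\begin{enumerate}
\item[(a)] if $\|u\|\le R$ almost surely, then $\E\Var\{\ip{u}{\hat u_1}/R^2\mid y\}\le\sigma/R$;
\item[(b)] if $\E\|u\|^2<\infty$, then $\E\|\Sigma\|_F^2\le\sigma^2\sqrt{2\,I(u;y)\Var\{\|u-\mu\|^2\}}$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:free} for a proof. Part (a) is replica symmetry for every Gaussian additive model whose total signal-to-noise ratio $R^2/\sigma^2$ is large.

\subsection{Nullspaces and non-Gaussian noise}\label{sec:general}

We now measure errors on the image itself, and write $Z_P^x$ and $\Sigma^x$ for the quantities in \eqref{eq:defs} with $x$ in place of $u$. A fixed matrix $A$ with a nullspace cannot satisfy the per-image law for all priors, as one sees by taking $x=\pm v$ with $Av=0$. A random matrix can, no matter how large its nullspace is.

\begin{theorem}\label{thm:cs}
Let $y=(A,Ax+\sigma w)$, where $A\in\R^{M\times N}$ has i.i.d.\ $\mathcal N(0,1)$ entries and is independent of $(x,w)$. There are $C,c>0$, depending only on $\sigma>0$, such that for all $M$, $N$, $P$ and every prior on the unit ball,
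\[
\E(Z_P^x-\tr\Sigma^x)^2\le CM^{-c}.
\]
\end{theorem}

See Appendix~\ref{app:cs} for a proof.

Next, let the pixels $x_1,\dots,x_N$ take values in a compact set $\mathcal X\subset\R^d$, and let $y_j\sim W_{x_j}$ independently given $x$. We call the channel $W$ \emph{regular} if $a\mapsto W_a$ is continuous in total variation and
\begin{equation}\label{eq:doeblin}
W_a\ge\alpha\nu\quad\text{for all }a\in\mathcal X,
\end{equation}
for some $\alpha>0$ and some probability measure $\nu$. We call $W$ \emph{invertible} if distinct input distributions on $\mathcal X$ give distinct output distributions.

\begin{theorem}\label{thm:pixel}
For a regular channel, the following are equivalent. Limits are as $N\to\infty$ and are uniform over all priors on $\mathcal X^N$.
\begin{enumerate}
\item[(i)] $W$ is invertible.
\item[(ii)] For every $k$ and all continuous $\phi_1,\dots,\phi_k:\mathcal X\to[0,1]$,
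\[
\frac1{N^k}\sum_{j_1,\dots,j_k}\E\Big|\E\Big\{\prod_{l=1}^k\phi_l(x_{j_l})\,\Big|\,y\Big\}-\prod_{l=1}^k\E\{\phi_l(x_{j_l})|y\}\Big|\to0 .
\]
\item[(iii)] For every $P$ and every continuous $\psi:\mathcal X^{P+1}\to\R$,
\[
\E\Var\Big\{\frac1N\sum_{j=1}^N\psi(x_j,\hat x_{1j},\dots,\hat x_{Pj})\,\Big|\,y\Big\}\to0 .
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:pixel} for a proof. Statement (ii) says that a few randomly chosen pixels are nearly independent given $y$. This is a weak form of the independence assumed in \cite[Prop.~3.1]{rcGAN}. Statement (iii) covers the per-image law and the $\ell_1$ loss and standard-deviation reward of rcGAN. It also gives concentration of all multi-overlaps under the posterior, with no perturbation. Their concentration was proved for perturbed models in \cite{BP}.

Additive noise with a positive continuous density is regular and invertible. Indeed, its characteristic function is non-zero near the origin, and that of a compactly supported input is analytic. Poisson noise with bounded intensity is also regular, with $\nu=\delta_0$, and it is invertible because the functions $a^ke^{-a}$ span a dense subspace of $C(\mathcal X)$. Both properties survive when each output is independently erased with a fixed probability below one. So the theorem covers noisy inpainting with random masks. Applied in the Fourier basis, it covers randomly masked magnetic resonance imaging (MRI) with bounded Fourier coefficients.

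\paragraph{Why not every invertible channel?}
One might expect noise of any kind to give replica symmetry. The next result shows that \eqref{eq:doeblin} cannot simply be dropped.

\begin{proposition}\label{prop:counter}
Let $\mathcal X=\{0,1,2\}$ and $y_j=x_j+b_j \bmod 3$, where the $b_j$ are independent fair bits. This channel is invertible, but statement (iii) of Theorem~\ref{thm:pixel} fails for it.
\end{proposition}

See Appendix~\ref{app:counter} for a proof. In this channel all noise patterns are equally likely, so the noise has no fluctuating strength to move the posterior off a transition.

\section{Applications}

\textbf{Validation with one image per measurement.}
Return to model \eqref{eq:model} and consider any generator $G(z,y)$ with an independent code vector $z$. Let $\mu_G(y)$ and $v_G(y)$ be the mean and total variance of $\mathcal A(G(z,y))$ given $y$. Both can be found by sampling the generator. Let $B(y)=\E\{\|u-\mu_G\|^2|y\}$. The average of $P$ generated samples has conditional error $B+v_G/P$. Hence, for $P\ge2$ and $B>0$, it obeys \eqref{eq:law} at $y$ exactly when $B(y)=v_G(y)$. A ratio of validation averages checks only that $\E\{B-v_G\}=0$.

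\begin{proposition}\label{prop:val}
For every prior and every generator,
\[
\E\big|\|u-\mu_G\|^2-B(y)\big|\le2\sigma^2K_M^{1/2}+2\sigma K_M^{1/4}\,(\E B)^{1/2}.
\]
\end{proposition}

See Appendix~\ref{app:main} for a proof. If $\E B=O(\sigma^2M)$, the right side is $O(\sigma^2M^{7/8})$. The validation average of $\big|\|u-\mu_G\|^2-v_G\big|$ then estimates $\E|B-v_G|$ with bias $o(\sigma^2M)$. In this quantity, errors at different measurements do not cancel. No repeated measurements and no smoothness of $G$ in $y$ are needed.

\textbf{Posterior principal components.}
Some samplers are trained to match the leading eigenvectors of the posterior covariance \cite{pcaGAN}. By Theorem~\ref{thm:main}, the $k$ largest eigenvalues of $\Sigma$ have expected sum at most $\sigma^2\sqrt{kK_M}$. So in denoising with $\Em$ of order $\sigma^2M$, at least order $\sqrt M$ components are needed to capture a fixed fraction of the uncertainty, whatever the prior.

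\textbf{Spiked matrices and tensors.}
Let $x\in[-1,1]^N$ have any prior, and observe $\sqrt{\lambda/N^{k-1}}\,x^{\otimes k}$ in unit Gaussian noise. Theorem~\ref{thm:free}(a) with $R^2=\lambda N$ gives
\[
\E\Var\{(\ip{x}{\hat x_1}/N)^k\mid y\}\le(\lambda N)^{-1/2}
\]
for every $\lambda>0$, including the critical values. With $k=2$ and uniform signs, this is the Sherrington--Kirkpatrick model on the Nishimori line.

\section{Conclusion}

We proved that the error law used to tune rcGAN holds for individual images, for every prior and at every Gaussian noise level, and we found the asymptotically exact worst-case deviation. This gives replica symmetry for the original inference problem rather than a perturbed one. We also showed that $\sqrt M$ nats is the scale at which side information, or selection among posterior samples, can first matter. For regular pixelwise channels, we showed that invertibility is equivalent to concentration of all pixel averages under the posterior.

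\textbf{Limitations.}
First, for a fixed operator with a nullspace, such as the fixed inpainting box in \cite{rcGAN}, our results cover only the measured part of the image. Nothing more is true for all priors. Second, the bounds in \eqref{eq:main} are additive, so they determine the ratio in \eqref{eq:law} only when $\tr\Sigma\gg\sigma^2M^{3/4}$. Third, the exponent $3/4$ is optimal in root mean square, but we do not know the worst-case size of the typical deviation. Fourth, we do not claim an optimal rate in Theorem~\ref{thm:cs}, Theorem~\ref{thm:pixel} gives no rate, and we have not classified the channels that violate \eqref{eq:doeblin}. Finally, $B=v_G$ is necessary for a correct sampler but not sufficient.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:val}}\label{app:main}

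In Appendices~\ref{app:main}--\ref{app:free} we rescale so that $\sigma=1$, and we write
\[
K=K_M,\qquad e=u-\mu,\qquad s=\mu-y,\qquad \xi=\|w\|^2-M .
\]
Then $s=-\E\{w|y\}$, $w=-(e+s)$ and $\Sigma=\Cov\{w|y\}$. In particular, $e$, $s$ and $\Sigma$ have finite moments of all orders, for every prior. Also
\begin{equation}\label{eq:pyth}
\|w\|^2=\|e\|^2+\|s\|^2+2\ip es,\qquad
\bar\xi\triangleq\E\{\xi|y\}=\tr\Sigma+\|s\|^2-M,\qquad \E\|s\|^2=M-\Em .
\end{equation}
Set
\[
F=\E\|\Sigma\|_F^2,\qquad Q=\E\ip es^2=\E\,s^\top\Sigma s,\qquad \kappa=M^{3/2}/(2\sqrt\pi).
\]

\textbf{Two identities.}
If $g(w)$ is smooth and $g,\nabla g$ are square integrable, Gaussian integration by parts gives $\E\{g\xi\}=\E\ip{\nabla g}{w}$. We apply this with $u$ fixed and then average over $u$. By \eqref{eq:tweedie}, the gradients in $w$ are $\nabla\|e\|^2=-2\Sigma e$ and $\nabla\|s\|^2=2(\Sigma-I)s$. Since $\E\{e|y\}=0$ and $\E\{ee^\top|y\}=\Sigma$,
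\begin{align}
\E\{\|e\|^2\xi\}&=2\E\,e^\top\Sigma(e+s)=2F,\label{eq:id1}\\
\E\{\|s\|^2\xi\}&=-2\E\,s^\top(\Sigma-I)(e+s)=2\E\|s\|^2-2Q.\label{eq:id2}
\end{align}
The first of these is \eqref{eq:key}.

\textbf{Bound on $Q$.}
Because $s$ is a function of $y$, we may replace $\xi$ by $\bar\xi$ in \eqref{eq:id2}. On the event $\bar\xi<0$, \eqref{eq:pyth} gives $\|s\|^2\le M$. Hence
\[
-\E\{\|s\|^2\bar\xi\}\le M\E\max(-\bar\xi,0)\le M\E\max(-\xi,0)=\tfrac M2\E|\xi| .
\]
With $a=M/2$, the mean absolute deviation of the chi-squared law is $\E|\xi|=4a^a\exp(-a)/\Gamma(a)$. Stirling's bound $\Gamma(a)\ge\sqrt{2\pi/a}\,a^a\exp(-a)$ gives $\E|\xi|\le2\sqrt{M/\pi}$. Therefore
\begin{equation}\label{eq:Q}
Q\le\kappa+\E\|s\|^2\le\kappa+M .
\end{equation}

\textbf{Bound on $F$.}
Multiply the first identity in \eqref{eq:pyth} by $\xi$ and take expectations. Using $\E\{\|w\|^2\xi\}=\E\xi^2=2M$ and \eqref{eq:id1}--\eqref{eq:id2}, we get
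\begin{equation}\label{eq:FQ}
F=M-\E\|s\|^2+Q-\E\{\ip es\xi\}\le M-\E\|s\|^2+Q+\sqrt{2MQ}.
\end{equation}
By \eqref{eq:Q}, $F\le\kappa+M+\sqrt{2M(\kappa+M)}\le K$.

\textbf{Fluctuation of $\|e\|^2$.}
By \eqref{eq:pyth}, $\|e\|^2-\tr\Sigma=(\xi-\bar\xi)-2\ip es$, and $\E(\xi-\bar\xi)^2\le2M$. So $T\triangleq\E(\|e\|^2-\tr\Sigma)^2$ satisfies
\begin{equation}\label{eq:T}
|\sqrt T-2\sqrt Q|\le\sqrt{2M},\qquad\text{and hence}\qquad T\le4K .
\end{equation}

\textbf{Fluctuation of $Z_P$.}
Let $e_0=e$ and $e_i=\hat u_i-\mu$. Given $y$, these vectors are i.i.d.\ and centered. We have $Z_P=\|\sum_{i=0}^Pc_ie_i\|^2$, where $c=\sqrt{P/(P+1)}\,(1,-1/P,\dots,-1/P)$ satisfies $\sum c_i^2=1$ and $\sum c_i^4=\gamma_P$. Thus
\[
Z_P-\tr\Sigma=\sum_ic_i^2(\|e_i\|^2-\tr\Sigma)+2\sum_{i<j}c_ic_j\ip{e_i}{e_j}.
\]
The terms on the right are uncorrelated given $y$, and $\E\{\ip{e_i}{e_j}^2|y\}=\|\Sigma\|_F^2$. It follows that
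\begin{equation}\label{eq:varZ}
\E(Z_P-\tr\Sigma)^2=\gamma_PT+2(1-\gamma_P)F ,
\end{equation}
which is at most $2(1+\gamma_P)K$. This proves Theorem~\ref{thm:main}. Note that \eqref{eq:varZ} holds for any posterior with finite fourth moments.

\textbf{Proof of Proposition~\ref{prop:val}.}
Assume $\E B<\infty$ and let $d=\mu-\mu_G$. Then $\|d\|^2\le B$ and
\[
\|u-\mu_G\|^2-B=(\|e\|^2-\tr\Sigma)+2\ip ed .
\]
The first term has mean absolute value at most $2\sqrt K$, by \eqref{eq:T}. For the second,
$\E|\ip ed|\le\E\{\|\Sigma\|_F^{1/2}\|d\|\}\le K^{1/4}(\E B)^{1/2}$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $F_M^*$ be the supremum of $F$ over finitely supported priors on $\R^M$. It suffices to show that $\liminf F_M^*/\kappa\ge1$. Indeed, for priors with $F\sim\kappa$, \eqref{eq:Q} and \eqref{eq:FQ} give $Q\sim\kappa$. Then \eqref{eq:T} gives $T\sim4\kappa$, and \eqref{eq:varZ} gives the claim for $Z_P$.

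\textbf{A random prior.}
Fix $b\ge1$. Consider the scalar channel $\sqrt t\,U+W$, with $U$ uniform on $[0,b]$ and $W\sim\mathcal N(0,1)$. Let $q_t$ be its output density and $\varphi$ the standard normal density. Its information density $\log[\varphi(W)/q_t(\sqrt t\,U+W)]$ has mean $C(t)$, the mutual information. Let $V>0$ be its variance at $t=1$, and let $m=2C'(1)>0$ be the scalar MMSE at $t=1$.

Draw a codebook of $J=\lceil \exp(MC(1))\rceil$ independent uniform points in $[0,b]^M$, and let $u$ be uniform on the codebook. Observe $y_t=\sqrt t\,u+w$. Let $h(t)$ be the conditional entropy $H(u|y_t)$, averaged over the codebook. By \eqref{eq:immse} and rescaling, $h$ is convex with
\begin{equation}\label{eq:h2}
h''(t)=\tfrac12\E\|\Cov\{u|y_t\}\|_F^2\le F_M^*/(2t^2).
\end{equation}

\textbf{The conditional entropy.}
For a codeword $v$ let $\imath(v)=\sum_j\log[\varphi(y_{t,j}-\sqrt t\,v_j)/q_t(y_{t,j})]$, and put $D_t=\log J-\imath(u)$. We claim that
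\begin{equation}\label{eq:hD}
|h(t)-\E(D_t)_+|\le1,
\end{equation}
where $(\cdot)_+$ is the positive part. Let $\ell\ge0$ be minus the logarithm of the posterior probability of the true codeword, so that $h(t)=\E\ell$. Then
\[
\ell=\log\Big(1+\sum_{v\ne u}\exp(\imath(v)-\imath(u))\Big)=D_t-\log\rho,
\]
where $\rho$ is the ratio of $q_t^{\otimes M}(y_t)$ to the density of $y_t$ given the codebook. The other codewords are independent of $(u,y_t)$, and each $\exp(\imath(v))$ has conditional mean one. Jensen's inequality therefore gives
\[
\E\ell\le\E\log(1+\exp D_t)\le\E(D_t)_++\log2 .
\]
In the other direction, $\ell\ge0$ implies $\ell\ge(D_t)_+-(\log\rho)_+$, and $\E(\log\rho)_+\le\E\rho=1$. This proves \eqref{eq:hD}.

\textbf{The limit $M\to\infty$.}
Averaged over the codebook, $\imath(u)$ is a sum of $M$ independent copies of the scalar information density. That density is continuous in $t$ and, for $t$ near $1$, is bounded in absolute value by a constant times $1+|W|$. Take $t=1+r/\sqrt M$. By Lyapunov's central limit theorem, $D_t/\sqrt M$ converges in law to $\mathcal N(-mr/2,V)$. It is also bounded in $L^2$. So \eqref{eq:hD} gives
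\begin{equation}\label{eq:glim}
M^{-1/2}\,h(1+r/\sqrt M)\ \to\ g(r)\triangleq\E\big(\sqrt V\,W-mr/2\big)_+ .
\end{equation}
By \eqref{eq:h2}, $h(1+\delta)+h(1-\delta)-2h(1)\le\delta^2F_M^*/(2(1-\delta)^2)$. Set $\delta=r/\sqrt M$, let $M\to\infty$, and then let $r\downarrow0$. We obtain
\begin{equation}\label{eq:lower}
\liminf_{M\to\infty}\frac{F_M^*}{M^{3/2}}\ge2g''(0)=\frac{m^2}{2\sqrt{2\pi V}} .
\end{equation}

\textbf{The limit $b\to\infty$.}
Write $q_1=S/b$, where $S(z)=\Phi(z)-\Phi(z-b)$ and $\Phi$ is the normal distribution function. The function $S$ is symmetric about $b/2$. For $z\le b/2$ we have
\[
S(z)\ge c\,\Phi(z),\qquad 1-S(z)\le2\Phi(-z),\qquad |S'(z)|\le\varphi(z),
\]
with an absolute constant $c>0$. Hence $\int S\log^2S$ and $\int (S')^2/S$ are bounded uniformly in $b$.

The information density at $t=1$ is a constant minus $W^2/2+\log S(U+W)$, and $\E\log^2S(U+W)=O(1/b)$. So $V\to1/2$. By \eqref{eq:tweedie} and \eqref{eq:pyth}, $m=1-b^{-1}\int(S')^2/S\to1$. The right side of \eqref{eq:lower} thus tends to $1/(2\sqrt\pi)$. \qed

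\section{Proof of Theorem~\ref{thm:side}}\label{app:side}

Let $L=I(u;\zeta|y)$, which we may assume finite. Introduce $y'_r=\sqrt r\,u+w'$, where $w'$ is standard normal and independent of $(u,y,\zeta)$. Let $m_0(r)$ be the MMSE of $u$ given $(y,y'_r)$, and let $m_1(r)$ be its MMSE given $(y,\zeta,y'_r)$. We must bound $\Delta\triangleq m_0(0)-m_1(0)$.

Since $u=y-w$, the laws of $u$ given $y$ and given $(y,\zeta)$ almost surely have all moments. We may therefore apply \eqref{eq:immse} to them and average. Given $y$, the variables $\zeta\to u\to y'_r$ form a Markov chain. So the first identity in \eqref{eq:immse} gives
\[
\frac12\int_0^r(m_0-m_1)=I(u;y'_r|y)-I(u;y'_r|y,\zeta)=I(\zeta;y'_r|y)\le L .
\]
The pair $(y,y'_r)$ has the sufficient statistic $(y+\sqrt r\,y'_r)/(1+r)$, which is $u$ plus Gaussian noise of variance $1/(1+r)\le1$. Theorem~\ref{thm:main} and the second identity in \eqref{eq:immse} then give $m_0(r)\ge m_0(0)-Kr$. Also $m_1(r)\le m_1(0)$. Hence $m_0(r)-m_1(r)\ge\Delta-Kr$. Integrating up to $r=\Delta/K$ yields $\Delta^2/(4K)\le L$. \qed

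\section{Proof of Theorem~\ref{thm:best}}\label{app:best}

Let $L=\log P$ and $\eta=(KL)^{1/4}$. If $L=0$, then \eqref{eq:best} is an equality. If $L>K/2$, its right side is negative. So assume $0<L\le K/2$. Let $i_*$ be the index of a closest sample, and put $e_i=\hat u_i-\mu$, $e_*=e_{i_*}$ and $\beta=\E\|e_*\|^2$. We show that $e_*$ is not unusually short and that it is nearly orthogonal to $e$.

\textbf{An exponential moment.}
For $0<\theta\le1/2$, Bayes' formula gives
\[
\Lambda_\theta(y)\triangleq\log\E\{\exp(\theta\ip es)\,|\,y\}=\log\frac{p(y+\theta s)}{p(y)}-\theta\|s\|^2+\frac{\theta^2}2\|s\|^2 .
\]
The map $y\mapsto y+\theta s(y)$ has Jacobian $H=I+\theta(\Sigma-I)\succeq I/2$, so it is injective. A change of variables gives $\E\{p(y+\theta s)\det H/p(y)\}\le1$. We apply Jensen's inequality, then $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and then $\E\tr(I-\Sigma)=\E\|s\|^2$:
\[
\E\log\frac{p(y+\theta s)}{p(y)}\le-\E\log\det H\le\theta\E\|s\|^2+\theta^2\E\|\Sigma-I\|_F^2 .
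\]
Since $\|\Sigma-I\|_F^2\le\|\Sigma\|_F^2+M$, we conclude that $\E\Lambda_\theta\le\theta^2(K+\tfrac32M)\le2K\theta^2$.

\textbf{The length of $e_*$.}
Bound a maximum of exponentials by their sum and apply Jensen's inequality given $y$. With $\theta=\sqrt{L/(2K)}$, this gives
\[
\E\max_i\ip{e_i}s\le(L+\E\Lambda_\theta)/\theta\le2\sqrt{2KL}.
\]
Each $w_i\triangleq y-\hat u_i$ is marginally standard normal, and $\E\exp(-\theta\xi)\le\exp(\theta^2M)$ for all $\theta>0$. The same argument, without conditioning, gives $\E\max_i(M-\|w_i\|^2)\le2\sqrt{ML}$. Now $\|e_i\|^2=\|w_i\|^2-\|s\|^2-2\ip{e_i}s$, so
\begin{equation}\label{eq:beta}
\beta\ge\Em-2\sqrt{ML}-4\sqrt{2KL}\ge\Em-8\eta^2 .
\end{equation}

\textbf{The cross term.}
Take $\zeta=(\hat u_1,\dots,\hat u_P,i_*)$. The samples are independent of $u$ given $y$, so $I(u;\zeta|y)\le L$. By Theorem~\ref{thm:side}, $\Delta=\E\|\E\{e|y,\zeta\}\|^2\le2\eta^2$. Because $e_*$ is a function of $(y,\zeta)$, we have $\E\ip e{e_*}\le\sqrt{\Delta\beta}$. Therefore
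\[
\E\|e-e_*\|^2\ge(\Em-\Delta)+(\sqrt\beta-\sqrt\Delta)^2 .
\]
The square root of the first term is at least $\sqrt{\Em}-\sqrt2\,\eta$. By \eqref{eq:beta}, that of the second is at least $\sqrt{\Em}-3\sqrt2\,\eta$. The inequality $\sqrt{a^2+b^2}\ge(a+b)/\sqrt2$ now gives \eqref{eq:best}. The matching upper bound $2\Em$ is the error of a single sample.

\textbf{The converse.}
Use the random codebook of Appendix~\ref{app:sharp} with $b=1$ and $t=1$. The functions in \eqref{eq:glim} are convex in $r$, so their derivatives at $0$ converge to $g'(0)=-m/4$. By \eqref{eq:immse}, the codebook average of $\Em/M$ therefore tends to $m/2$. Since $\Em\le M$, a codebook has $\Em\ge mM/4$ with probability at least $m/4-o(1)$.

Also $h(1)=O(\sqrt M)$. By Markov's inequality there is a constant $C$ such that, for all large $M$, some codebook has both $\Em\ge mM/4$ and $H(u|y)\le C\sqrt M$. Fix that codebook.

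Except with probability $2C\sqrt M/\log P$, the true codeword has posterior probability at least $P^{-1/2}$. In that case all $P$ samples miss it with probability at most $\exp(-\sqrt P)$. Squared distances in $[0,1]^M$ are at most $M$, so
\[
\E\min_i\|u-\hat u_i\|^2\le M\big(2C\sqrt M/\log P+\exp(-\sqrt P)\big).
\]
This is $o(M)$ when $\log P/\sqrt M\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

(a) Conditional independence gives $\Var\{\ip u{\hat u_1}|y\}=\|\Sigma\|_F^2+2\mu^\top\Sigma\mu$. Let $g=\ip u\mu+\frac12\|\mu\|^2-\frac12R^2$. Then $|g|\le R^2$, and the gradient of $g$ in $w$ is $\Sigma(u+\mu)$. Integration by parts with $u$ fixed gives
\[
\E\{g\ip uw\}=\E\,u^\top\Sigma(u+\mu)=\E\{\|\Sigma\|_F^2+2\mu^\top\Sigma\mu\}.
\]
The left side is at most $R^2\E|\ip uw|\le R^3$. Dividing by $R^4$ proves the claim.

(b) Let $w'$ be an independent standard normal vector, and set $n_\pm=w\pm w'$. The vectors $n_+$ and $n_-$ are independent with covariance $2I$, and $w=(n_++n_-)/2$. Let $v=\E\{u|u+n_+\}$. Then $v-u$ is a function of $(u,n_+)$, so integration by parts in $n_-$ gives
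\[
\E\{\|e\|^2\ip{v-u}{n_-}\}=-2\E\,e^\top\Sigma(v-\mu-e)=2F .
\]
The last step holds because $v$ is a function of $(y,w')$ and $\E\{e|y,w'\}=0$.

The variable $\ip{v-u}{n_-}$ has mean zero and variance $2m(1/2)$, with $m(\cdot)$ as in \eqref{eq:immse}. Since $m$ is non-increasing, \eqref{eq:immse} gives $m(1/2)\le4I(u;y)$. By Cauchy--Schwarz, $2F\le\sqrt{8I(u;y)\Var\{\|e\|^2\}}$. \qed

\section{Proof of Theorem~\ref{thm:cs}}\label{app:cs}

The following lemma bounds the value of a single measurement. It takes the place of Gaussian integration by parts. We write $y_{-j}$ for $y$ with its $j$th component removed.

\begin{lemma}\label{lem:one}
Let $y=(y_1,\dots,y_n)$ have independent components given $x$, with laws $W_{j,x}$. Let $\nu$ be a probability measure with $\nu\ll W_{j,x}$ for all $j$ and $x$, and let $r_j=(d\nu/dW_{j,x})(y_j)$ be jointly measurable in $(x,y_j)$. If $f=f(x)$ takes values in a Euclidean set of diameter $D$, then
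\[
\sum_{j=1}^n\E\|\E\{f|y\}-\E\{f|y_{-j}\}\|^2\le\frac{D^2}2\,\E\Big|\sum_{j=1}^n(r_j-1)\Big| .
\]
\end{lemma}

\begin{proof}
Choose a version $g(y)$ of $\E\{f|y\}$ with values in the closed convex hull of the range of $f$. Then $\ell=\|f-g(y)\|^2\in[0,D^2]$. The quantity $\E\{\ell r_j\}$ is the mean-squared error of $g$ when its $j$th input is replaced by an independent draw from $\nu$. The resulting estimator uses only $y_{-j}$, so its error is at least the MMSE given $y_{-j}$. By orthogonality,
\[
\E\{\ell(r_j-1)\}\ge\E\|\E\{f|y\}-\E\{f|y_{-j}\}\|^2 .
\]
Sum over $j$. Since $\E r_j=1$, we may replace $\ell$ by $\ell-D^2/2$, whose absolute value is at most $D^2/2$.
\end{proof}

We apply the lemma to $n=M+1$ measurements $y_j=(a_j,b_j)$, where $a_j\sim\mathcal N(0,I_N)$ and $b_j=\ip{a_j}x+\sigma w_j$. From here on, $y$ denotes the first $M$ of them. Take $\nu=\mathcal N(0,I_N)\otimes\mathcal N(0,\sigma^2)$. Then $r_j=\exp(-z_jw_j-z_j^2/2)$ with $z_j=\ip{a_j}x/\sigma$.

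Choose $q\in(1,2]$ with $q(q-1)\le\sigma^2/2$. Because $\|x\|\le1$,
\[
\E\{r_j^q|x\}=\E\{\exp(q(q-1)z_j^2/2)\,|\,x\}\le\sqrt2 .
\]
For independent centered variables and $1\le q\le2$, one has $\E|\sum X_j|^q\le2\sum\E|X_j|^q$ \cite{vBE}. Applying this given $x$ yields $\E|\sum_j(r_j-1)|^q\le5n$. Let $d_f=\E\{f|y,y_n\}-\E\{f|y\}$. The $n$ terms in the lemma are equal by symmetry, so for $D\le2$,
\begin{equation}\label{eq:delta}
\E\|d_f\|^2\le\delta\triangleq2(5n)^{1/q}/n .
\end{equation}

For scalar $f$ and square-integrable $h=h(y,y_n)$, conditioning gives
\begin{equation}\label{eq:transfer}
\Cov\{f,\E\{h|x,y\}\mid y\}=\E\{d_fh\mid y\}.
\end{equation}
First take $h=b_n\ip{a_n}v$, where $v$ is a unit vector that depends on $y$. Then $\E\{h|x,y\}=\ip vx$ and $\E\{h^2|y\}\le3+\sigma^2$. Choosing $v$ along $\Cov\{f,x|y\}$ and using Cauchy--Schwarz in \eqref{eq:transfer}, we get
\[
\|\Cov\{f,x|y\}\|^2\le(3+\sigma^2)\E\{d_f^2|y\}.
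\]
Sum this over the coordinates of $x$ and use \eqref{eq:delta} with $f=x$. The result is $\E\|\Sigma^x\|_F^2\le(3+\sigma^2)\delta$.

Next take $f=\|x\|^2$ and $h=b_n^2$. Then $\E\{h|x,y\}=f+\sigma^2$ and $\E\{h^2|y\}\le3(1+\sigma^2)^2$. So \eqref{eq:transfer} gives $\E\Var\{\|x\|^2|y\}\le(1+\sigma^2)\sqrt{3\delta}$.

Finally, since $\|\E\{x|y\}\|\le1$,
\[
\Var\{\|x-\E\{x|y\}\|^2\mid y\}\le2\Var\{\|x\|^2|y\}+8\|\Sigma^x\|_F .
\]
Identity \eqref{eq:varZ}, applied to $x$, now bounds $\E(Z_P^x-\tr\Sigma^x)^2$ by a constant depending on $\sigma$ times $\sqrt\delta$. This proves the theorem with $c=(1-1/q)/2$. \qed

\section{Proof of Theorem~\ref{thm:pixel}}\label{app:pixel}

For a signed measure $\eta$ on $\mathcal X$, write $W\eta=\int W_a\,\eta(da)$. In this appendix, $\|\cdot\|$ is the total-variation norm, scaled so that probability measures have norm one. The family $\{W_a\}$ is compact in this norm, so it has jointly measurable densities with respect to a single measure.

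\textbf{(i) implies (ii).}
Fix a continuous $\phi:\mathcal X\to[0,1]$ and $\epsilon>0$. We first find $C$ such that
\begin{equation}\label{eq:compact}
\|W(\phi\eta)\|\le\epsilon+C\|W\eta\|\qquad\text{whenever }\|\eta\|\le1 .
\end{equation}
By a partition of unity, $a\mapsto W_a$ is a uniform limit of finite sums $\sum_kg_k(a)W_{a_k}$ with continuous $g_k$. Hence both norms in \eqref{eq:compact} are weak-$*$ continuous on the unit ball, which is weak-$*$ compact. If $W\eta=0$, then $\eta$ has total mass zero and is a multiple of a difference of two probability measures. Invertibility then gives $\eta=0$. So $\|W\eta\|$ is bounded away from zero on the compact set where $\|W(\phi\eta)\|\ge\epsilon$. Since $\|W(\phi\eta)\|\le1$, this proves \eqref{eq:compact}.

Now take any prior and any measurable $f:\mathcal X^N\to[0,1]$. Let $c_j=\E\{f|y_{-j}\}$ and $d_j=\E\{f|y\}-c_j$. By \eqref{eq:doeblin}, the variables $r_j$ in Lemma~\ref{lem:one} lie in $[0,1/\alpha]$. Given $x$, they are independent, with mean one and variance at most $1/\alpha$. The lemma gives $\sum_j\E d_j^2\le\frac12\sqrt{N/\alpha}$, and so
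\begin{equation}\label{eq:dj}
\frac1N\sum_j\E|d_j|\le(\alpha N)^{-1/4}.
\end{equation}

Given $y_{-j}$, define $\eta_j(S)=\E\{(f-c_j)1_{x_j\in S}\,|\,y_{-j}\}$, so that $\|\eta_j\|\le1$. By Bayes' formula,
\[
\E\big\{|\E\{(f-c_j)\phi(x_j)|y\}|\ \big|\ y_{-j}\big\}=\|W(\phi\eta_j)\|,\qquad
\E\big\{|d_j|\ \big|\ y_{-j}\big\}=\|W\eta_j\| .
\]
Moreover, $\Cov\{f,\phi(x_j)|y\}=\E\{(f-c_j)\phi(x_j)|y\}-d_j\E\{\phi(x_j)|y\}$. Combining these facts with \eqref{eq:compact} and \eqref{eq:dj},
\[
\frac1N\sum_j\E|\Cov\{f,\phi(x_j)|y\}|\le\epsilon+(C+1)(\alpha N)^{-1/4}.
\]
Since $\epsilon$ is arbitrary, the left side tends to zero uniformly in the prior and in $f$. Statement (ii) follows by induction on $k$, taking $f=\prod_{l<k}\phi_l(x_{j_l})$ and $\phi=\phi_k$.

\textbf{(ii) implies (iii).}
By the Stone--Weierstrass theorem and the triangle inequality, it suffices to treat $\psi(a_0,\dots,a_P)=\prod_{i=0}^P\phi_i(a_i)$ with continuous $\phi_i:\mathcal X\to[0,1]$. Since $x,\hat x_1,\dots,\hat x_P$ are i.i.d.\ given $y$, the conditional variance in (iii) equals
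\[
\frac1{N^2}\sum_{j,l}\Big[\prod_i\E\{\phi_i(x_j)\phi_i(x_l)|y\}-\prod_i\E\{\phi_i(x_j)|y\}\E\{\phi_i(x_l)|y\}\Big].
\]
This is at most $\sum_iN^{-2}\sum_{j,l}|\Cov\{\phi_i(x_j),\phi_i(x_l)|y\}|$, whose expectation tends to zero by (ii) with $k=2$.

\textbf{(iii) implies (i).}
Suppose that $\rho_0\ne\rho_1$ and $W\rho_0=W\rho_1$. Choose a continuous $\phi$ with $\int\phi\,d\rho_0\ne\int\phi\,d\rho_1$. Draw a fair bit $\beta$, and then draw the pixels i.i.d.\ from $\rho_\beta$. The bit $\beta$ is independent of $y$, while $N^{-1}\sum_j\phi(x_j)-\int\phi\,d\rho_\beta\to0$ in $L^2$. So the expected conditional variance of this average tends to $(\int\phi\,d\rho_0-\int\phi\,d\rho_1)^2/4>0$, and (iii) fails. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

The channel matrix has determinant $1/4$, so it is invertible. Draw $\lceil(3/2)^N\rceil+1$ independent uniform words in $\{0,1,2\}^N$, and let $x$ be the word with a uniformly random index. Every word compatible with $y$ has likelihood $2^{-N}$, so the posterior is uniform on the compatible indices.

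Each wrong word is compatible with probability $(2/3)^N$, independently of the others. The probability that exactly one is compatible therefore tends to $\exp(-1)$. Given this event, that word differs from $x$ in a $\mathrm{Binomial}(N,1/2)$ number of pixels.

Take $P=1$ and $\psi(a,a')=1_{a\ne a'}$. On the event above, given $y$ and the codebook, the average in (iii) is equally likely to be zero or to equal the fraction of pixels in which the two words differ. Its conditional variance thus tends to $1/16$ in probability. Averaged over the codebook, the quantity in (iii) is at least $\exp(-1)/16-o(1)$. For each $N$, some codebook attains at least this average. \qed

\end{document}
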